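# Traps in Mixed Dimension Embeddings and the Base Dimension That Removes Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed dimension (MD) embedding layer stores short vectors and lifts them to a common *base dimension* with learned projections. Its recovery guarantee was proved for a solver that factors each block separately, although in practice the blocks are trained jointly. We ask what base dimension keeps joint training free of *traps*: suboptimal local minima that cannot be left even along flat paths. We consider the unregularized popularity-weighted squared loss, a noiseless rank-$r$ target that the layer can represent, and positive popularities that are constant on a $k\times k$ grid of blocks, $k\ge2$. Base dimension $\lceil k(r+1)/2\rceil$ always suffices, however skewed the popularity. If $k$ is even or $r\le3$, this is exact: we construct an instance with a trap at every smaller base dimension, down to $r$. In the other cases our bounds differ by less than $r/2$. A uniform dimension layer pays for this width in every row, while an MD layer pays only in its projections.

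## I. Introduction

Recommendation systems spend most of their memory on embedding tables, whose rows are queried at very unequal rates. Ginart, Naumov, Mudigere, Yang and Zou [1] exploit this by replacing uniform dimension (UD) tables with MD layers. Each block of objects gets its own dimension, and a projection lifts the block to a shared base dimension $\bar d$. They prove that stochastic gradient descent (SGD) recovers an incoherent low-rank target under block-wise sampling.

Their proof has two restrictions, both noted in [1]. First, the solver factors each block separately and sets the projections by hand, whereas the experiments train everything jointly. Second, the target is *rank additive*, meaning that its rank is the sum of the ranks of its blocks. This excludes the usual latent factor model, in which all blocks share the same $r$ factors. One would like to drop both restrictions and train jointly at $\bar d=r$. We show that descent can then get stuck, and we find how much width is needed to prevent this.

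Section III defines the jointly trained layer. Section IV gives the lower and upper bounds and their consequences for memory. Section V works through an explicit trap. All proofs are in the Appendix.

**Summary of Contributions.** The following hold for the expected squared loss, noiseless representable targets, and positive popularity on $k\times k$ blocks with $k\ge2$.

**(1)** For even $k$ or $r\le 3$, we construct rank-$r$ instances with traps at every base dimension $r\le\bar d<k(r+1)/2$. Enlarging the stored vectors does not remove these traps. For odd $k$ and $r\ge4$, the construction falls short of this range by less than $r/2$.

**(2)** At $\bar d\ge k(r+1)/2$ there are no traps. This needs no incoherence, genericity, or bound on the skew.

**(3)** For large vocabularies, an MD layer obtains this guarantee with at least $\lfloor k/2\rfloor$ times fewer parameters than any UD layer. We also characterize the MD architectures that are trap-free for all the targets they can represent.

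## II. Background & Problem Formulation

We use the matrix model of [1]. The target $M\in\mathbb R^{n\times m}$ has rank $r$. Its rows form $k_W$ blocks of sizes $n_i$, and its columns form $k_V$ blocks of sizes $m_j$. We put $k=\min(k_W,k_V)$. We write $M^{(ij)}$ for a block, $M^{(i\cdot)}$ for a block row and $M^{(\cdot j)}$ for a block column.

A query falls in block $(i,j)$ with probability $\Pi_{ij}>0$ and is uniform within that block. The popularity-weighted squared error of a prediction $X$ is

$$L_\Pi(X)=\sum_{i,j}w_{ij}\,\|M^{(ij)}-X^{(ij)}\|_F^2,\qquad w_{ij}=\frac{\Pi_{ij}}{n_im_j}.$$

This is the objective that SGD on fresh samples follows in expectation. As in the experiments of [1], there is no regularizer. We study the landscape of this objective, and make no claims about sample complexity or convergence rates.

**Related Works.** With uniform weights, matrix factorization has no spurious local minima [2], but non-uniform weights can create them [3]. Guarantees for weighted problems typically bound the conditioning. Zhu et al. [4] treat well-conditioned losses and give a counterexample once the condition number exceeds 3.

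The closest result is due to Zhang [5]. For positive semidefinite factorization of a strongly convex loss with condition number $\kappa$, any width above $r(\kappa-1)^2/4$, and at least $r$, removes all spurious minima. Without a bound on $\kappa$, full width is necessary. McRae and Zhang [6] give sharp conditioning thresholds for regularized factorization. In our setting $\kappa$ is the popularity skew, so these guarantees weaken in exactly the regime that motivates MD layers. Our threshold does not involve the skew.

Yalçın et al. [7] construct exponentially many spurious minima for block observation patterns at width $r$. Razenshteyn, Song and Woodruff [8] use the number of distinct columns of the weight matrix as a parameter for approximation algorithms. We know of no earlier sharp landscape threshold in that parameter.

Several of our tools have precedents. Dimension counting gives width thresholds for semidefinite programs with generic costs [9], [10]. Large weights serve as hard constraints in [11], and flat moves are used to escape local minima in [12]. Lemma A.3 is the classical rank reduction formula [13].

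## III. The Jointly Trained Layer

An MD layer has embeddings $\bar W^{(i)}\in\mathbb R^{n_i\times d_i}$ and $\bar V^{(j)}\in\mathbb R^{m_j\times d'_j}$, and projections $P^{(i)}\in\mathbb R^{d_i\times\bar d}$ and $Q^{(j)}\in\mathbb R^{d'_j\times\bar d}$. All of them are trained. The output is

$$X=WV^T,\qquad W^{(i)}=\bar W^{(i)}P^{(i)},\quad V^{(j)}=\bar V^{(j)}Q^{(j)}.$$

A UD layer trains $W\in\mathbb R^{n\times\bar d}$ and $V\in\mathbb R^{m\times \bar d}$ directly. We call $\bar d$ the base dimension in both cases.

A layer *represents* a matrix if that matrix is one of its outputs. Taking a full-rank factorization shows that an MD layer represents $X$ exactly when

$$\operatorname{rank}X\le\bar d,\qquad \operatorname{rank}X^{(i\cdot)}\le d_i,\qquad \operatorname{rank}X^{(\cdot j)}\le d'_j\quad\text{for all }i,j.$$

Many parameter values give the same output, so we allow the optimizer to move along plateaus.

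**Definition: Trap.** *A parameter value with positive loss is a trap if it is a local minimum, and so is every value reachable from it by a continuous path of constant loss.*

## IV. Theoretical Framework

**The Optimization-Limited Regime.** The analysis in [1] treats shortages of data and of memory. We assume that there is enough of both to fit $M$ exactly, and ask whether descent can still fail. Define

$$D^+(k,r)=\left\lceil \frac{k(r+1)}2\right\rceil,\qquad 
D^-(k,r)=\begin{cases}k(r+1)/2,&k\text{ even},\\ (k-1)(r+1)/2+\min(r,2),&k\text{ odd}.\end{cases}$$

These numbers are equal if $k$ is even or $r\le3$. Otherwise they differ by less than $r/2$.

### A. Traps Below the Threshold

**Theorem IV.1.** *Let $k\ge2$ and $1\le r\le\bar d<D^-(k,r)$, and let all block sizes be at least $r$. There are a positive $\Pi$ and a rank-$r$ target $M$ such that every UD or MD layer of base dimension $\bar d$ that represents $M$ has a trap. The trap lies in an open set of parameters from which no continuous path of non-increasing loss goes below the loss of the trap.*

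In particular, gradient flow from any initialization with full support fails with positive probability. The theorem does not exclude success from a tailored initialization. Its instances have very skewed popularity and badly scaled targets. Section V gives a rank-one example with moderate skew and a constant target.

**Two block example.** Let $M$ be the $2\times2$ matrix with all entries $1/2$, and let $\bar d=1$. Suppose the off-diagonal entries are so popular that they must be fitted exactly. The two diagonal errors then satisfy $2xy=x+y$. One branch of this hyperbola contains the exact fit. On the other, $x$ and $y$ are positive and $1/x+1/y=2$, so the AM–GM inequality puts the minimum of $x^2+y^2$ at $(1,1)$.

The general proof keeps this mechanism. Its main ingredient is a gadget built from the Green's function of a path. The gadget uses two blocks, absorbs $r+1$ dimensions, and still obeys an AM–GM inequality.

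### B. No Traps Above the Threshold

**Theorem IV.2.** *Let $k\ge2$, let $\Pi$ be positive, and let the layer represent the rank-$r$ target $M$. Suppose that*

$$\bar d\ \ge\ \min\Big\{D^+(k,r),\ \sum_i\operatorname{rank}M^{(i\cdot)},\ \sum_j\operatorname{rank}M^{(\cdot j)}\Big\}.$$

*(1) For a UD layer, every point with zero gradient and positive semidefinite Hessian has zero loss.*

*(2) An MD layer has no traps.*

The two sums are elementary bounds, and each can be as large as $kr$. The improvement comes from rotating the error inside each column block. There are up to $k\binom r2$ such directions. Once $\bar d\ge k(r+1)/2$, one of them is compatible with the rank constraint, and it leads to a second-order decrease of the loss.

Each row may be its own block, so part (1) covers every positive weight matrix with $k$ distinct columns. The theorem also explains the role of rank additivity. For a rank-additive target both sums equal $r$, so every layer that represents it is trap-free. The difficulty arises only when blocks share latent factors.

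### C. Space Efficiency of Trap-Free Training

**Corollary IV.2.1.** *Let $k_W=k_V=k\ge2$, with all block sizes at least $r$. Suppose a layer must represent every rank-$r$ target and have no traps for any such target and any positive $\Pi$. A UD layer needs at least $(n+m)D^-(k,r)$ parameters. An MD layer with $(n+m)r+2krD^+(k,r)$ parameters suffices.*

Projections therefore save memory even when all stored dimensions are equal. The table compares three designs for even $k$ and a target whose blocks all have rank $r$. The values in parentheses are for $k=16$ and $r=32$.

| Design | Parameters per row | Base dimension |
|---|---|---|
| Block-wise factorization as in [1] | $kr$ (512) | $k^2r$ (8192) |
| Smallest UD layer that is always trap-free | $k(r+1)/2$ (264) | $k(r+1)/2$ (264) |
| MD layer that is always trap-free | $r$ (32) | $k(r+1)/2$ (264) |

If we know only that the layer can represent the target, the threshold is larger. It is exact for all block counts and all mixtures of dimensions.

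**Theorem IV.3.** *Let $k\ge2$, $\bar d\ge1$, $1\le d_i\le n_i$ and $1\le d_j'\le m_j$. The MD layer is trap-free for every positive $\Pi$ and every target it represents if and only if*

$$\bar d\ \ge\ \min\Big\{\sum_i d_i,\ \sum_j d_j'\Big\}.$$

The sizing rule of [1] gives the most popular block dimension $\bar d$. When it is applied to both rows and columns, with at least two blocks of positive dimension on each side, it never meets this condition.

## V. Case Study: A Constant Target

Traps do not require a complicated target. Let $M$ be the all-ones matrix, split into $k\times k$ blocks of equal size. Let each off-diagonal block be queried $\kappa$ times as often as each diagonal block.

**Proposition V.1.** *If $k\ge2$ and $\kappa>k+1$, then every layer of base dimension $k-1$ that represents $M$ has a trap. For $\kappa=k+2$, the loss at this trap is more than half the loss of predicting zero everywhere.*

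This target has rank one and is perfectly incoherent. Yet with 16 blocks and a popularity ratio of 18, a layer of base dimension 15 can stall at more than half the trivial loss. By Theorem IV.2, base dimension 16 has no traps at any ratio.

## VI. Conclusion

Extending the recovery guarantee of [1] to joint training from an arbitrary start, for targets with shared factors, requires a larger base dimension. For even $k$ or $r\le3$, the least base dimension that excludes traps on all instances is $\lceil k(r+1)/2\rceil$. Learned projections supply this width at a cost independent of the vocabulary size. The exact value for odd $k$ and $r\ge4$ remains open.

## Appendix: Theoretical Details

Parts A–C prove the lower bound, part D proves the upper bound, and part E contains the remaining proofs.

We write $\mathcal X$ for the set of matrices of rank at most $\bar d$, $E^+$ for the pseudoinverse of $E$, and $e_a$ for a standard basis vector. Any positive weights $w_{ij}$ come from some $\Pi$ up to a common factor, so we specify the weights directly.

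### A. From Barriers to Traps

We build small instances and then inflate them. Call a block matrix *reduced* if each block row has linearly independent rows and each block column has linearly independent columns. Empty blocks are allowed.

**Lemma A.1.** *Let $M_1$ be a reduced target with weighted loss $L_1$. Let $\mathcal K$ be a compact set with $M_1\notin\mathcal K$, and suppose that*

$$\ell:=\min_{\mathcal K\cap\mathcal X}L_1\ <\ h:=\inf_{\partial\mathcal K\cap\mathcal X}L_1 .$$

*Let $M=\Phi M_1\Psi^T$, where $\Phi,\Psi$ are block diagonal with orthonormal columns, and keep the same weights. Then every layer of base dimension $\bar d$ that represents $M$ has a trap of loss $\ell>0$. The trap lies in an open set from which no path of non-increasing loss goes below $\ell$.*

*Proof.* For an output $X$, put $\pi(X)=\Phi^TX\Psi\in\mathcal X$. Then $L_\Pi(X)\ge L_1(\pi(X))$. Let $\Omega$ be the open set of parameters with $\pi(X)\in\operatorname{int}\mathcal K$ and $L_\Pi(X)<h$. The loss is at least $\ell$ on $\Omega$. Along a path of non-increasing loss starting in $\Omega$, $\pi(X)$ cannot reach $\partial\mathcal K$, so the path stays in $\Omega$.

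Let $X_1$ attain $\ell$. It is interior to $\mathcal K$, and $\ell>0$ because $X_1\ne M_1$. Since $M_1$ is reduced, the block rows and block columns of $\Phi X_1\Psi^T$ have ranks at most those of $M$. Hence the layer represents $\Phi X_1\Psi^T$. Any parameters with this output minimize the loss on $\Omega$, as do all points on flat paths from them. ∎

A *pattern* gives entry $(p,q)$ of block $(i,j)$ an exponent

$$\gamma_{pq}=\alpha_p+\beta_q+\omega_{ij},$$

with one number $\alpha_p$ per row, one $\beta_q$ per column and one $\omega_{ij}$ per block. The entry is *hard* if $\gamma_{pq}>0$ and *unit* if $\gamma_{pq}=0$. For a target $M_0$, let $\mathcal H$ be the set of $X\in\mathcal X$ that agree with $M_0$ on all hard entries. Let $L_0(X)$ be the sum of squared errors on the unit entries.

**Lemma A.2.** *Let $M_0$ be reduced, and let $X_0\ne M_0$ be a strict local minimizer of $L_0$ on $\mathcal H$. Then Lemma A.1 applies, with suitable positive weights, to a target obtained by rescaling the rows and columns of $M_0$.*

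*Proof.* Put $D_\alpha=\operatorname{diag}(\tau^{\alpha_p})$, $D_\beta=\operatorname{diag}(\tau^{\beta_q})$, $M_1=D_\alpha M_0D_\beta$ and $w_{ij}=\tau^{2\omega_{ij}}$. Then

$$f_\tau(X):=L_1(D_\alpha XD_\beta)=\sum_{p,q}\tau^{2\gamma_{pq}}(M_0-X)_{pq}^2 ,$$

and $f_\tau(X_0)\to L_0(X_0)$ as $\tau\to\infty$. Choose a closed ball $\mathcal K_0$ about $X_0$ that excludes $M_0$ and on which $X_0$ is the unique minimizer of $L_0$ over $\mathcal H$.

Suppose that for arbitrarily large $\tau$, some $X_\tau\in\partial\mathcal K_0\cap\mathcal X$ has $f_\tau(X_\tau)\le f_\tau(X_0)$. The errors of $X_\tau$ on hard entries tend to zero. A limit point therefore lies in $\partial\mathcal K_0\cap\mathcal H$ and has $L_0\le L_0(X_0)$, a contradiction. By compactness, $\mathcal K=D_\alpha\mathcal K_0D_\beta$ works for large $\tau$. ∎

### B. Two Gadgets

**Lemma A.3** (rank reduction). *Let $E$ be square, let $A$ have $r$ columns, and let $\Theta\in\mathbb R^{r\times r}$ be invertible. Then $\operatorname{rank}(E-A\Theta^{-1}A^T)=\operatorname{rank}E-r$ if and only if*

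$$\operatorname{col}A\subseteq\operatorname{col}E\cap\operatorname{col}E^T\quad\text{and}\quad A^TE^+A=\Theta .$$

*Proof.* Put $Y=E-A\Theta^{-1}A^T$. We have $\operatorname{col}E\subseteq\operatorname{col}Y+\operatorname{col}A$. The rank equation forces equality here, so $\operatorname{col}A\subseteq\operatorname{col}E$. The same holds for $E^T$. Given these inclusions, the two Schur complements of $\begin{pmatrix}E&A\\A^T&\Theta\end{pmatrix}$ yield

$$r+\operatorname{rank}Y=\operatorname{rank}E+\operatorname{rank}(\Theta-A^TE^+A).$$

This proves both directions. ∎

A *gadget* of size $s$ occupies one or two row blocks and the matching column blocks, each of size $s$. It consists of a matrix $Z$, an error matrix $E^0$, and a pattern. We put $H^0=Z^T(E^0)^+Z$. The indices $a,b$ run from $1$ to $s$.

**Triangular gadget.** It occupies one block, with $Z=E^0=H^0=I_s$ and exponents $a-b$. The entries below the diagonal are hard, and the diagonal entries are unit.

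**Path gadget.** It occupies two blocks, with $Z=\binom{I_s}{I_s}$. Let $T$ be the tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Its inverse is

$$(T^{-1})_{ab}=\frac{\min(a,b)\,(s+1-\max(a,b))}{s+1}.$$

With $g=(s,s-1,\dots,1,-1,-2,\dots,-s)^T$, define

$$E^0=ZT^{-1}Z^T+\frac{gg^T}{s+1}
=\begin{pmatrix}\big[s+1-\max(a,b)\big]&\big[-(b-a)_+\big]\\[2pt] \big[-(a-b)_+\big]&\big[\min(a,b)\big]\end{pmatrix}.$$

The columns of $[Z,g]$ are independent, so $E^0$ has rank $s+1$ and $H^0=T$. The exponents are

$$\begin{pmatrix}[a+b-2s]&[a-b+1]\\ [b-a+1]&[2-a-b]\end{pmatrix}.$$

They form a pattern, with $\alpha=a$, $\beta=b$ in the first block and $\alpha=-a$, $\beta=-b$ in the second. An error matrix $E$ vanishes on the hard entries exactly when $E^{(12)}$ is strictly upper triangular and $E^{(21)}$ is strictly lower triangular. The $2s$ unit entries are $E^{(11)}_{ss}$, $E^{(22)}_{11}$, and $E^{(12)}_{a,a+1}$, $E^{(21)}_{a+1,a}$ for $a<s$.

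In both gadgets, $E^0$ vanishes on hard entries and equals $\pm1$ on unit entries. The number of unit entries is $\operatorname{tr}H^0$.

**Lemma A.4.** *Fix a gadget. Let $E$ be sufficiently close to $E^0$, have the same rank, vanish on the hard entries, and satisfy $\operatorname{col}Z\subseteq\operatorname{col}E\cap\operatorname{col}E^T$. Put $H=Z^TE^+Z$, and let $x_l$ be the absolute values of the unit entries of $E$. Then there are positive numbers $t_l$, one for each unit entry, such that*

$$\operatorname{tr}H=\sum_lt_l,\qquad\prod_lt_l=\prod_lx_l^{-1}.$$

*For a path gadget, if all $t_l$ and all $x_l$ equal $1$, then $E=E^0$.*

*Proof.* For a triangular gadget, $H=E^{-1}$, and we take $t_a=1/E_{aa}$.

Consider a path gadget. The pseudoinverse is continuous at fixed rank, so $H$ is close to $T$ and is invertible. By Lemma A.3, $E-ZH^{-1}Z^T$ has rank one. Thus, for some $u,u',v,v'\in\mathbb R^s$,

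$$E=\begin{pmatrix}H^{-1}+uv^T&H^{-1}+uv'^T\\ H^{-1}+u'v^T&H^{-1}+u'v'^T\end{pmatrix}.$$

The last row of $E^{(12)}H$ and the first row of $E^{(21)}H$ vanish. Hence $u_s,u_1'\ne0$ and

$$v'^TH=-e_s^T/u_s,\qquad v^TH=-e_1^T/u_1'.\tag{1}$$

It follows that $E^{(12)}He_b=e_b$ for $b<s$, and $E^{(21)}He_b=e_b$ for $b>1$. Solving these triangular systems shows that $H$ is tridiagonal, with

$$H_{a+1,a}=1/E^{(12)}_{a,a+1},\qquad H_{a,a+1}=1/E^{(21)}_{a+1,a}.\tag{2}$$

Put $\eta=v-v'$. Since $E^{(11)}-E^{(12)}=u\eta^T$, the last row of $E^{(11)}$ is $u_s\eta^T$. That row is close to all ones, so the ratios $y_a=\eta_{a+1}/\eta_a$ are defined and positive. Likewise $E^{(22)}_{11}=-u_1'\eta_1$. By (1),

$$\eta^TH=e_s^T/u_s-e_1^T/u_1'.\tag{3}$$

Multiply (3) by the column vector $(1/\eta_b)_b$. The entries in (2) are negative, so we obtain

$$\operatorname{tr}H=\frac1{E^{(11)}_{ss}}+\frac1{E^{(22)}_{11}}+\sum_{a<s}\left(\frac{y_a}{|E^{(12)}_{a,a+1}|}+\frac1{y_a\,|E^{(21)}_{a+1,a}|}\right).$$

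Take these $2s$ terms as the $t_l$. The ratios $y_a$ cancel in their product.

Finally, the unit entries and the $y_a$ determine $E$. To see this, rescale the rank-one factors so that $u_s=1$. Then $\eta$ and $u_1'$ are determined. Equations (2) and (3) determine $H$, and (1) determines $v,v'$. The equations $E^{(12)}e_1=0$ and $E^{(21)}e_s=0$ determine $u,u'$, because the columns of $H^{-1}$ are nonzero. If all $t_l$ and $x_l$ equal $1$, then all $y_a$ equal $1$ and these data agree with those of $E^0$. ∎

### C. Proof of Theorem IV.1

We place gadgets along the diagonal of a $k\times k$ grid, leaving all unused row and column blocks empty. Gadget $c$, of size $s_c\le r$, is also given a matrix $O_c\in\mathbb R^{s_c\times r}$ with orthonormal rows.

- Blocks 1 and 2 hold triangular gadgets of size $r$. We take $O_1=I$, and $O_2$ is the order-reversing permutation matrix.
- Each of the next $\lfloor k/2\rfloor-1$ pairs of blocks holds nothing, one triangular gadget of size 1, or a path gadget of size at most $r$. Here $O_c$ is arbitrary. A pair can thus contribute any rank from $0$ to $r+1$.
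- If $k$ is odd, the last block holds nothing or a triangular gadget of size at most $\min(r,2)$. At size 2, the rows of $O_c$ are $(e_1\pm e_2)^T/\sqrt2$. At size 1, $O_c$ is arbitrary.

Let $E^0=\operatorname{diag}(E_c^0)$. These choices allow $\operatorname{rank}E^0-r$ to take every value from $r$ to $D^-(k,r)-1$. We choose them so that it equals $\bar d$.

Stack the matrices $Z_cO_c$ into a matrix $A$, and set

$$\Theta=\sum_cO_c^TH_c^0O_c,\qquad M_0=A\Theta^{-1}A^T,\qquad X_0=M_0-E^0.$$

The first gadget ensures that $\Theta$ is positive definite and that $A$ has rank $r$. So $M_0$ has rank $r$. It is reduced because each $O_c$ has independent rows. Since $A^T(E^0)^+A=\Theta$, Lemma A.3 gives $\operatorname{rank}X_0=\bar d$.

On all blocks outside the gadgets put $\omega_{ij}=2r+1$. All $|\alpha_p|$ and $|\beta_q|$ are at most $r$, so every entry between different gadgets is hard. In particular $X_0\in\mathcal H$.

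Now let $X\in\mathcal H$ be close to $X_0$. Its error is block diagonal, $E=M_0-X=\operatorname{diag}(E_c)$. Closeness gives $\operatorname{rank}E_c\ge\operatorname{rank}E_c^0$ for each $c$, while

$$\operatorname{rank}E\le\operatorname{rank}X+r\le\operatorname{rank}E^0.$$

All of these inequalities are therefore equalities. By Lemma A.3, each $E_c$ satisfies the hypotheses of Lemma A.4, and

$$\sum_cO_c^TH_cO_c=\Theta.\tag{4}$$

Let $q=\operatorname{tr}\Theta$, which is the total number of unit entries. The trace of (4) reads $\sum_lt_l=q$. By AM–GM, $\prod_lt_l\le1$, so $\prod_lx_l\ge1$. By AM–GM again,

$$L_0(X)=\sum_lx_l^2\ \ge\ q=L_0(X_0).$$

Suppose that equality holds. Then all $t_l$ and $x_l$ equal $1$, so each path gadget has $E_c=E_c^0$. Each triangular gadget has $H_c=I+\Delta_c$ with $\Delta_c$ strictly upper triangular, and (4) becomes $\sum_cO_c^T\Delta_cO_c=0$.

In this sum, the first term is strictly upper triangular and the second is strictly lower triangular. Gadgets of size 1 contribute nothing. The only other possible term is a multiple of $(e_1+e_2)(e_1-e_2)^T$, and the $(1,1)$ entry forces that multiple to be zero. Hence all $\Delta_c$ vanish and $X=X_0$.

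So $X_0$ is a strict local minimizer of $L_0$ on $\mathcal H$. Every block has at most $r$ rows and columns, so Lemmas A.2 and A.1 give the theorem at the prescribed block sizes. ∎

### D. Proof of Theorem IV.2

Part (1) follows from the next lemma and its transpose.

**Lemma A.5.** *Suppose a UD layer has a point with positive loss, zero gradient and positive semidefinite Hessian. Then $\bar d<\sum_j\operatorname{rank}M^{(\cdot j)}$. If $k_V\ge2$, then also $\bar d<k_V(r+1)/2$.*

*Proof.* Let $E=M-WV^T$, and define $R$ by $R^{(ij)}=w_{ij}E^{(ij)}$. Then $R\neq0$, and the vanishing gradient gives $RV=0$ and $W^TR=0$.

*Step 1: $W$ and $V$ have full column rank.* Suppose $Vz=0$ for a unit vector $z$. Choose $p,q$ with $p^TRq>0$. In the direction $(\lambda pz^T,\,qz^T)$, the second-order term of the loss is

$$\sum_{i,j}w_{ij}\|(Wzq^T)^{(ij)}\|_F^2-2\lambda\,p^TRq .$$

It is negative for large $\lambda$, a contradiction. The argument for $W$ is symmetric.

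*Step 2: the first bound.* Let $D_j=\operatorname{diag}_i(w_{ij}I_{n_i})$. The equation $W^TR=0$ says that

$$W^TD_jE^{(\cdot j)}=0,\quad\text{that is,}\quad V^{(j)T}=(W^TD_jW)^{-1}W^TD_jM^{(\cdot j)}.\tag{5}$$

So the columns of $V$ and the rows of $R$ all lie in $\bigoplus_j\operatorname{row}M^{(\cdot j)}$. Since $RV=0$ and $R\ne0$, the columns of $V$ span a proper subspace of it. This proves the first bound.

*Step 3: separating the fitted directions.* Let the columns of $C$ be a basis of $\operatorname{col}M\cap\operatorname{col}W$. Let $\nu$ be its dimension, and put $\rho=r-\nu$. After an invertible change of the base coordinates, we may write

$$M=AB^T+CB_1^T,\qquad W=[W_0,\,C],\qquad V=[V_0,\,V_1],$$

where $A$ has $\rho$ columns and $[A,W_0,C]$ has independent columns. With $N=B_1-V_1$,

$$E=AB^T-W_0V_0^T+CN^T.\tag{6}$$

Let $\mathcal B_j=\operatorname{col}B^{(j)}\subseteq\mathbb R^{m_j}$, of dimension $\rho_j\le\rho$, and let $\mathcal B=\bigoplus_j\mathcal B_j$.

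If $x\perp\mathcal B_j$, then $E^{(\cdot j)}x\in\operatorname{col}W$ by (6), so $E^{(\cdot j)}x=0$ by (5). Conversely, if $E^{(\cdot j)}x=0$, then independence in (6) gives $B^{(j)T}x=0$ and $V_0^{(j)T}x=0$. Therefore

$$\ker E^{(\cdot j)}=\mathcal B_j^\perp,\qquad\operatorname{col}V_0\subseteq\mathcal B.\tag{7}$$

In particular $\rho\ge1$, because $E\ne0$.

*Step 4: rotating the error.* Let $\mathcal S$ be the space of matrices $S=\operatorname{diag}(S_j)$ in which each $S_j$ is skew-symmetric with range in $\mathcal B_j$. Its dimension is $\sum_j\binom{\rho_j}2$. We claim that no nonzero $S\in\mathcal S$ satisfies $SB=V_0K$ for any matrix $K$.

Suppose one does. Put $J_t=(I+tS)^{-1}$, so that $J_tB=B-tJ_tV_0K$. Consider the smooth curve

$$W(t)=[\,W_0+tAK^T,\ C\,],\qquad V(t)=[\,J_tV_0,\ B_1-J_tN\,],$$

which passes through $(W,V)$ at $t=0$. Substitution in (6) gives $M-W(t)V(t)^T=EJ_t^T$. Since $J_t^TJ_t=(I+t^2S^TS)^{-1}$, the loss along the curve is

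$$L_\Pi(WV^T)-t^2\sum_{i,j}w_{ij}\|E^{(ij)}S_j\|_F^2+O(t^4).$$

The sum is positive by (7). As the gradient vanishes, the Hessian has a negative direction. This contradiction proves the claim.

*Step 5: counting dimensions.* The $m\times\rho$ matrices with columns in $\mathcal B$ form a space of dimension $\rho\sum_j\rho_j$. It contains the subspaces $\{SB:S\in\mathcal S\}$ and $\{V_0K\}$. By Steps 1 and 4, these meet only at zero and have dimensions $\sum_j\binom{\rho_j}2$ and $\rho(\bar d-\nu)$.

Both subspaces lie in the kernel of the functional $\phi(Y)=\langle R,AY^T\rangle$. Indeed, $\phi(V_0K)=0$ because $RV_0=0$. By (6) and $W^TR=0$,

$$\phi(SB)=\langle R,ES^T\rangle=\sum_{i,j}w_{ij}\operatorname{tr}\big(E^{(ij)T}E^{(ij)}S_j^T\big)=0,$$

since each $S_j$ is skew-symmetric. On the other hand, $\phi(B)=\langle R,E\rangle>0$. The two subspaces therefore do not fill the space, and

$$\rho(\bar d-\nu)<\sum_j\left[\rho\rho_j-\binom{\rho_j}2\right]\le k_V\binom{\rho+1}2 .$$

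The last inequality holds because the bracket equals $\rho+(\rho-1)+\dots+(\rho-\rho_j+1)$. For $k_V\ge2$ we conclude that

$$\bar d<\nu+k_V(\rho+1)/2\le k_V(r+1)/2.\qquad∎$$

**Proof of part (2).** Suppose the MD layer has a trap with output $X$. Put $\mathcal U_i=\operatorname{col}M^{(i\cdot)}$ and $\mathcal U_j'=\operatorname{row}M^{(\cdot j)}$.

We first show that $\operatorname{col}X^{(i\cdot)}\subseteq\mathcal U_i$. This is clear if $V=0$. Otherwise let $D=\operatorname{diag}_j(w_{ij}I_{m_j})$, and let the columns of $O$ be an orthonormal basis of $\operatorname{col}(D^{1/2}V)$. As a function of $(\bar W^{(i)},P^{(i)})$, the loss is a constant plus

$$\|F-\bar W^{(i)}G^T\|_F^2,\qquad F=M^{(i\cdot)}D^{1/2}O,\quad G^T=P^{(i)}V^TD^{1/2}O .$$

The linear map $P^{(i)}\mapsto G$ is onto, hence open. So $(\bar W^{(i)},G)$ is a local minimum of a one-block UD problem of width $d_i\ge\operatorname{rank}F$. The first bound of Lemma A.5 forces $\bar W^{(i)}G^T=F$. Thus $X^{(i\cdot)}D^{1/2}=FO^T$, whose columns lie in $\mathcal U_i$. Symmetrically, $\operatorname{row}X^{(\cdot j)}\subseteq\mathcal U'_j$.

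Next we move the parameters continuously without changing $X$.

1. Move $\bar W^{(i)}$ linearly to its orthogonal projection onto $\mathcal U_i$.
2. If its columns do not span $\mathcal U_i$, it has a unit kernel vector $y$, because $d_i\ge\dim\mathcal U_i$. Move $P^{(i)}$ linearly to $(I-yy^T)P^{(i)}$.
3. In that case, choose $u\in\mathcal U_i\setminus\operatorname{col}\bar W^{(i)}$ and move $\bar W^{(i)}$ linearly to $\bar W^{(i)}+uy^T$. This raises its rank.

Repeat moves 2 and 3 until $\operatorname{col}\bar W^{(i)}=\mathcal U_i$ for all $i$. Do the same on the column side, so that $\operatorname{col}\bar V^{(j)}=\mathcal U'_j$ for all $j$.

By the definition of a trap, the point reached is a local minimum. Varying only the projections now produces every $(W,V)$ with $\operatorname{col}W^{(i)}\subseteq\mathcal U_i$ and $\operatorname{col}V^{(j)}\subseteq\mathcal U_j'$, through a surjective linear map. In orthonormal bases of these spaces, we obtain a local minimum of a UD problem with positive loss. That problem has the same weights, the same target rank, and the same block row and block column ranks. This contradicts part (1). ∎

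### E. Remaining Proofs

**Proof of Corollary IV.2.1.** A UD layer needs $\bar d\ge r$ to represent the targets, and then $\bar d\ge D^-(k,r)$ by Theorem IV.1. For the MD layer, take $d_i=d_j'=r$ and $\bar d=D^+(k,r)$, and apply Theorem IV.2. ∎

**Proof of Theorem IV.3.** Sufficiency follows from Theorem IV.2.

For necessity, suppose that $\bar d+1$ is at most both sums. Let $M_0$ be the direct sum of the $2\times2$ matrix with entries $1/2$ and the identity $I_{\bar d-1}$. Put its first two rows in row blocks 1 and 2, respectively. Distribute the other rows so that block $i$ has at most $d_i$ rows in total. Do the same for the columns. Then $M_0$ is reduced and has rank $\bar d$, and the layer represents its rescaled and inflated versions.

Set $\omega_{11}=\omega_{22}=0$ and all other $\omega_{ij}=1$. Let $\alpha$ and $\beta$ be $0$ on the first two indices and $1$ on the rest. The first two diagonal entries are then unit, and all other entries are hard. On $\mathcal H$, the two errors satisfy $2xy=x+y$. As in the two block example, $(1,1)$ is a strict local minimizer of $x^2+y^2$. Lemmas A.2 and A.1 give a trap. ∎

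**Proof of Proposition V.1.** By Lemma A.1, it suffices to find a strict local minimizer on $\mathcal X$, with the stated loss, for the $k\times k$ target $\mathbf 1\mathbf 1^T$. The weights are $1$ on the diagonal and $\kappa$ off it.

Put $\mu=\kappa-1$. Applying Cauchy–Schwarz to each row shows that the least loss among matrices with $Xz=0$ is

$$f(z)=\kappa\,(\mathbf 1^Tz)^2\sum_{i=1}^k\frac1{\|z\|^2+\mu z_i^2}.$$

For $z=\mathbf 1$ it is attained only at $X_0=\frac{\mu}{k+\mu}(\mathbf 1\mathbf 1^T-kI)$, which has rank $k-1$. Every $X\in\mathcal X$ near $X_0$ has a kernel vector $\mathbf 1+\delta$ with $\delta$ small and $\delta\perp\mathbf 1$. Expanding gives

$$f(\mathbf 1+\delta)=\kappa k^2\left[\frac k{k+\mu}+\frac{4\mu^2-(k+\mu)^2}{(k+\mu)^3}\,\|\delta\|^2+O(\|\delta\|^3)\right].$$

The quadratic coefficient is positive when $\mu>k$, so $X_0$ is a strict local minimizer on $\mathcal X$.

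Predicting zero has loss $k+\kappa k(k-1)$. At $\kappa=k+2$, the ratio of the two losses is

$$\frac{k^3+2k^2}{2k^3+3k^2-k-1}>\frac12 .\qquad∎$$
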